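# The Price of Not Knowing the Kernel: Upper and Lower Bounds for Distance-Based Generative Curation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In generative curation, a planner offers $m$ actions and a decision maker selects the best one according to a known objective plus an unobserved Gaussian residual. The optimal portfolio depends on the covariance kernel of the residual. We ask how much is lost by a planner who does not know this kernel. Suppose that the action set is finite, that residual variances are at most $\sigma^2$, and that the variance of a residual difference is an unknown nondecreasing function of a known distance with at most $D$ values. We construct one independent sampling policy that comes within $O(\sigma\sqrt{\log 2D+\log\log m})$ of the best portfolio under every such kernel. We also construct instances on which every method that does not know the kernel loses $\Omega(\sigma\sqrt{\log\min\{D,m\}})$, provided that $m$ is large and $D$ exceeds a fixed power of $\log m$. In this range the worst-case additive loss is determined up to a constant factor. Analogous bounds hold for mixtures of squared exponential kernels on finite Euclidean sets. The policy is found by exhaustive search, and we do not claim that it can be computed efficiently.

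## 1. Introduction

A planner can often tell which plans resemble each other without knowing how much the resemblance matters. Two districting plans that differ in three beats will probably be judged more alike than two that differ in thirty. It is much harder to say whether the correlation between the judgments is $0.9$ or $0.3$.

The generative curation framework of Li and Zhu (2024) takes these correlations as an input. It models unmeasured desirability as a Gaussian process and uses its kernel to design a sampling policy. Li and Zhu show that different kernels call for very different policies, and their experiments favor kernel-based curation over a distance-based benchmark. These findings leave open how much of the advantage comes from knowing the kernel and how much a better use of distances could recover.

We therefore study the following question: *How much better can a planner do by knowing the kernel than by knowing only the ranking of pairwise distances?* The natural yardstick is $\sigma\sqrt{2\log m}$, the largest possible gain from offering $m$ actions instead of one. Maximal dispersion can lose a constant fraction of this amount even when there are only three distinct distances (Section 3.3).

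We show that a much smaller loss is achievable, and we give a matching lower bound. Throughout, the action set is finite, the residual is Gaussian with variances at most $\sigma^2$, and more distant actions have weakly more variable residual differences. We make three contributions.

1. **One policy for all kernels.** If the distance takes at most $D$ values, a single policy loses $O(\sigma\sqrt{\log 2D+\log\log m})$ against the best portfolio for the true kernel. This holds for every known quantitative objective and involves no surrogate approximation.

2. **A matching lower bound.** For large $m$ and $D\ge(\log m)^{C_0}$, where $C_0$ is an absolute constant, there are instances on which a loss of order $\sigma\sqrt{\log\min\{D,m\}}$ is unavoidable. The bound applies even to planners who correlate their recommendations.

3. **A trade-off between size and robustness.** Under any kernel, some portfolio is nearly optimal, tolerates kernel errors of a certain size $\tau$, and uses a fraction of the budget that is exponentially small in $1/\tau$ (Proposition 2). This property drives the upper bound and does not refer to distances.

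Together, the first two results identify a threshold. The worst-case loss is negligible relative to $\sigma\sqrt{\log m}$ exactly when $\log D=o(\log m)$.

## 2. Related work

**Generating alternatives.** Distance-based portfolios have a long history (Brill et al. 1982, Greistorfer et al. 2008). Li and Zhu (2024) replace distance by Gaussian width and characterize optimal policies for particular known kernels. Mehta et al. (2020) study the selection of independent variables with known laws to maximize the expected maximum. We know of no earlier bound on the loss from an unknown kernel in this problem.

**Optimization with an unknown objective.** Krause et al. (2008) maximize the minimum of several submodular objectives, including objectives from uncertain Gaussian process parameters. Their benchmark is the best single compromise, whereas ours is reoptimized for each kernel. Anshelevich and Sekar (2016) study approximation from distance rankings for other objectives. Berkenkamp et al. (2019) handle unknown hyperparameters through sequential observations, which our planner does not have.

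We borrow the standard strategy of discretizing the unknown objective and pooling one solution per cell. Versions of it appear in ordered optimization (Chakrabarty and Swamy 2019) and in source coding with an unknown distortion measure (Mahmood and Wagner 2023).

**Gaussian maxima.** De et al. (2024) and Nadimpalli (2026) approximate the supremum of one known Gaussian process by a small shifted subprocess. Our portfolio must serve a whole class of processes and cannot shift their means. Chatterjee (2005) shows that a kernel error $\eta$ changes the expected maximum by $O(\sqrt{\eta\log m})$. For the precision we need, that estimate calls for a discretization with more cells than there are recommendations. Proposition 2 removes this obstacle.

Our hard instance is built from generalized random energy models (Derrida 1985). Lemma 2 is a version of the familiar hierarchical upper bound for such models (see Bovier and Kurkova 2004).

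## 3. Curation with an Unknown Kernel

### 3.1. Problem setup

Let $\mathcal A$ be a finite set of actions. Following Li and Zhu, desirability is $\ell(a)=Y(a)+U(a)$, where $Y$ is known and the decision maker selects the most desirable action offered. We write $[n]=\{1,\dots,n\}$, assume $m\ge3$, and set $L=\log m$.

**Assumption 1 (Gaussian residual).** The process $U$ is centered Gaussian with kernel $k$, and $k(a,a)\le\sigma^2$ for a known $\sigma$.

For a nonempty portfolio $S\subseteq\mathcal A$, define
$$
V_k(S)=\mathbb E\max_{a\in S}\ell(a),\qquad V_m^*(k)=\max_{1\le|S|\le m}V_k(S).
$$
A policy $\pi$ draws $A_1,\dots,A_m$ independently from $\pi$, and independently of $U$. Its value and regret are
$$
V_k[\pi]=\mathbb E\max_{i\le m}\ell(A_i),\qquad R_k[\pi]=V_m^*(k)-V_k[\pi].
$$

The *variogram* of $k$ is $\gamma_k(a,a')=\mathbb E(U(a)-U(a'))^2$. The planner knows a symmetric function $d$ on pairs of distinct actions, which we call the distance. It need not satisfy the triangle inequality.

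**Assumption 2 (Monotone dependence).** The distance takes at most $D$ values, and $\gamma_k(a,a')$ is a nondecreasing function of $d(a,a')$.

Let $\mathcal K$ be the set of all kernels satisfying Assumptions 1 and 2. It depends on $d$ only through the ranking of distances. For binary plans with $p$ coordinates and Hamming distance, we have $D\le p$. In that case $\mathcal K$ contains the exponential kernels of every length scale, and all their mixtures, with variance at most $\sigma^2$.

### 3.2. Main results

The first theorem limits what knowledge of the kernel can add.

**Theorem 1 (One policy for all kernels).** *There is an absolute constant $C$ with the following property. For every $\mathcal A,Y,d,\sigma$ and $m\ge3$, there is a policy $\pi$, uniform on at most $m$ actions, such that*
$$
\sup_{k\in\mathcal K}R_k[\pi]\le C\sigma\sqrt{\log 2D+\log\log m}.
$$

The second theorem shows that this guarantee cannot be improved by more than a constant factor when $(\log m)^{C_0}\le D\le m$.

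**Theorem 2 (Unavoidable loss).** *There are absolute constants $c,C_0,m_0>0$ with the following property. If $m\ge m_0$ and $D\ge(\log m)^{C_0}$, there is an instance with $Y\equiv0$ and an ultrametric $d$ with at most $D$ values such that, for every random portfolio $S$ of at most $m$ actions chosen without knowledge of $k$ or $U$,*
$$
\sup_{k\in\mathcal K}\Big(\sup_\pi V_k[\pi]-\mathbb E\,V_k(S)\Big)\ge c\,\sigma\sqrt{\log\min\{D,m\}}.
$$

The proofs are in Appendices C and D. Theorem 1 compares independent sampling without the kernel to arbitrary portfolios with it. Theorem 2 compares arbitrary portfolios without the kernel to independent sampling with it. The loss is therefore caused by missing information, and dropping the independence restriction does not remove it.

Always recommending a maximizer of $Y$ has regret at most $\sigma\sqrt{2\log m}$. Combining this observation with the two theorems gives the following.

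**Corollary 1 (Minimax regret).** *Let $R(m,D)$ be the supremum of $\inf_\pi\sup_{k\in\mathcal K}R_k[\pi]$ over instances with at most $D$ distances. For $m\ge m_0$ and $D\ge(\log m)^{C_0}$,*
$$
R(m,D)=\Theta\big(\sigma\sqrt{\log\min\{D,m\}}\big).
$$
*As $m\to\infty$, we have $R(m,D)=o(\sigma\sqrt{\log m})$ if and only if $\log D=o(\log m)$.*

A Euclidean action set may have a very large number of distinct distances. For the usual isotropic kernels, what matters instead is the number of scales. Let $\mathcal K_{\rm iso}$ consist of the kernels
$$
k(a,a')=\sigma^2\int_0^\infty e^{-u\|a-a'\|^2}\,\nu(\mathrm du),
$$
where $\nu$ is a nonnegative measure of mass at most one. This class contains the squared exponential, exponential, Matérn and rational quadratic kernels (Schoenberg 1938).

**Theorem 3 (Euclidean action sets).** *Let $\Delta\ge3$. There are absolute constants $C,c,C_1,m_1>0$ for which the following statements hold.*

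1. *Let $\mathcal A\subset\mathbb R^p$ be finite, with ratio of largest to smallest distance at most $\Delta$. For every $Y$ and $m\ge3$, one policy has regret at most $C\sigma\sqrt{\log\log\Delta+\log\log m}$ for all $k\in\mathcal K_{\rm iso}$.*

2. *If $m\ge m_1$ and $\log\Delta\ge(\log m)^{C_1}$, there is such a set in $\mathbb R$, with $Y\equiv0$, on which the conclusion of Theorem 2 holds for $\mathcal K_{\rm iso}$ with lower bound $c\,\sigma\sqrt{\min\{\log\log\Delta,\log m\}}$.*

The proof is in Appendix E. The upper bound does not depend on the dimension $p$.

### 3.3. Two contrasting examples

Both examples take $Y\equiv0$ and $\sigma=1$.

**Maximal dispersion does not attain Theorem 1.** Let $m=N^2$. Take one group of $m$ actions at mutual distance $2$, and $N$ groups of $N$ actions at mutual distance $1$. Actions in different groups are at distance $3$. Let $U(a)$ be the sum of a group effect and an individual effect, all independent with variance $1/2$.

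A portfolio of $m$ actions that maximizes the minimum distance contains at most one action from each small group. Its part in the large group and its part in the small groups each have expected maximum at most $\sqrt L$. Each maximum has variance at most one, so the portfolio has value at most $\sqrt L+1$. The union of the small groups has value $(1-o(1))\sqrt{2L}$. Dispersion thus loses order $\sqrt L$ with $D=3$.

**The ranking is essential.** Take $m^2$ groups of $m$ actions. In one unknown group the residuals are independent standard normals. All other actions share one further standard normal residual. An informed planner obtains $(1-o(1))\sqrt{2L}$. If the special group is uniformly random, an uninformed portfolio meets it with probability at most $1/m$ and obtains $o(1)$.

## 4. Constructing the Policy

From now on we rescale so that $\sigma=1$. We would like to divide $\mathcal K$ into cells, choose a portfolio for each cell, and offer their union. Fine cells are numerous, so their portfolios must be small. Coarse cells allow larger portfolios, but these must tolerate larger kernel errors. We show that every kernel is served well at some resolution.

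For $\theta>0$, define the soft maximum
$$
F_{k,\theta}(S)=\theta\,\mathbb E\log\sum_{a\in S}e^{\ell(a)/\theta}.
$$
It is close to $V_k(S)$ when few actions are nearly tied with the winner. Such portfolios are robust.

**Proposition 1 (Stability).** *If $\|\gamma_{k'}-\gamma_k\|_\infty\le\eta$, then for every $S$ and $\theta>0$,*
$$
V_{k'}(S)\ge V_k(S)-\big(F_{k,\theta}(S)-V_k(S)\big)-\frac{5\eta}{4\theta}.
$$

A portfolio with many near ties need not be robust, but some of its actions can be removed cheaply. The next result makes this trade-off quantitative.

**Proposition 2 (Small or robust portfolios).** *Let $\lambda\ge1$ satisfy $2\log L\le\lambda^2\le L$. For every kernel $k$ with variances at most one, there are $\tau\in[1/L,1]$ and a nonempty portfolio $S$ such that*
$$
|S|\le m\,e^{-(\lambda^2-1)/\tau},
$$
*and*
$$
V_{k'}(S)\ge V_m^*(k)-30\lambda\qquad\text{whenever }\|\gamma_{k'}-\gamma_k\|_\infty\le\tau .
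$$

The proofs are in Appendices A and B. The unused budget in Proposition 2 accommodates about $e^{\lambda^2/\tau}$ such portfolios. Monotone variograms require at most $(D+1)^{4/\tau}$ cells at resolution $\tau$. Both exponents are proportional to $1/\tau$, so a single value of $\lambda$ works at every resolution.

**Proposition 3 (General kernel classes).** *Consider any class of kernels with variances at most one, and let $H\ge1$. Suppose that for each $\eta\in[1/(2L),1]$ the class can be partitioned into at most $e^{H/\eta}$ cells, within each of which variograms differ by at most $\eta$. Then some policy, uniform on at most $m$ actions, has regret at most*
$$
33\sqrt{1+2H+2\log(6L)}
$$
*for every kernel in the class.*

The construction and its proof are in Appendix C.

## 5. A Hard Instance

Fix integers $q,B,N$ and let $J=2q+1$. An action is a pair $(c,x)\in[B]^q\times[N]^J$. We write it as a word consisting of $q$ blocks of length $2B$, followed by the symbol $x_J$. Block $s$ has $x_{2s-1}$ in position $c_s$, has $x_{2s}$ in position $2B+1-c_s$, and has zeros elsewhere.

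The distance between two actions is the number of positions from their first difference to the end of the word. It is an ultrametric with at most $2qB+1$ values.

Each $j\in[B]^q$ defines prefix lengths
$$
p_{2s-1}=2B(s-1)+j_s,\qquad p_{2s}=2Bs+1-j_s,\qquad p_J=2qB+1.
$$
Given variances $v_1,\dots,v_J$ with sum at most one, let $k_j$ be the kernel of
$$
U(a)=\sum_{i=1}^J\sqrt{v_i}\;G_{i,\,a_{\le p_i}}, \tag{1}
$$
where $a_{\le p}$ is the prefix of length $p$ and the variables $G$ are independent standard normals. Every $k_j$ belongs to $\mathcal K$.

A planner who knows $j$ uses $c=j$. Each symbol $x_i$ then appears just in time to diversify the $i$th component of (1). If $c_s\ne j_s$, one of the two symbols in block $s$ appears too late.

With our choice of variances, being late in most blocks costs order $\sqrt L/q$. Hedging over the $B^q$ values of $j$ costs order $q\log B/\sqrt L$. Taking $q$ of order $\sqrt{L/\log B}$ makes both costs of order $\sqrt{\log B}$. Appendix D proves that no portfolio avoids both.

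## 6. Discussion

In the worst case, knowing which pairs of actions are more alike can be worth almost the entire curation gain. Once a ranking with $D=m^{o(1)}$ levels is known, the remaining features of the kernel are worth only $o(\sigma\sqrt{\log m})$. These features include its smoothness, its length scales, and the division of variance among them. For large portfolios, this suggests giving priority to eliciting the right notion of similarity.

Our guarantees are additive, so they say little when the attainable gain is itself of order $\sigma$. The constants are too large to give useful numerical bounds for small portfolios. We also leave two questions open. One is the minimax regret when $D$ is below $(\log m)^{C_0}$. The other is whether the rate in Theorem 1 can be attained by an efficient algorithm.

## Appendix A. Standard Facts and Proof of Proposition 1

We use the following results.

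- **Gaussian comparison** (Sudakov–Fernique, in the form of Chatterjee 2005). Let two Gaussian vectors in $\mathbb R^n$ have equal means and variograms $\gamma,\gamma'$. If $\gamma\le\gamma'$ pointwise, the first has the weakly smaller expected maximum. In general, the expected maxima differ by at most $\sqrt{\|\gamma-\gamma'\|_\infty\log n}$.

- **Concentration** (Boucheron et al. 2013, Chapter 5). If $M$ is the maximum of finitely many jointly Gaussian variables with variances at most one, then $\log\mathbb Ee^{\lambda M}\le\lambda\mathbb EM+\lambda^2/2$.

- **Log-concavity** (Prékopa 1973). Marginals of log-concave functions are log-concave.

- **Gaussian maxima.** The expected maximum of $n$ centered Gaussians with variances at most one is at most $\sqrt{2\log n}$. For independent standard normals it equals $\sqrt{2\log n}-O(\log\log n/\sqrt{\log n})$ (Cramér 1946, Section 28.6).

*Proof of Proposition 1.* Let $\zeta_a$ be standard normals, independent of each other and of $U$. Define
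$$
g_k(s)=\mathbb E\max_{a\in S}\big(\ell(a)+s\zeta_a\big).
$$
This function is convex in $s$. The added noise increases the variogram of each pair of distinct actions by $2s^2$.

Take $s^2=\eta/2$. Gaussian comparison gives
$$
g_{k'}(s)\ge g_k(0),\qquad g_{k'}(2s)\le g_k\big(\sqrt{5\eta/2}\big).
$$
By convexity,
$$
V_{k'}(S)=g_{k'}(0)\ge2g_{k'}(s)-g_{k'}(2s)\ge2V_k(S)-g_k\big(\sqrt{5\eta/2}\big).
$$
Bounding the maximum by the soft maximum and applying Jensen's inequality over $\zeta$ gives $g_k(t)\le F_{k,\theta}(S)+t^2/(2\theta)$. Substitution completes the proof. $\square$

## Appendix B. Proof of Proposition 2

Fix $k$ and put $\xi_a=\lambda\ell(a)$. For $0<\tau\le1$, define
$$
Z(S)=\mathbb E\max_{a\in S}e^{\xi_a},\qquad
Z_\tau(S)=\mathbb E\Big(\sum_{a\in S}e^{\xi_a/\tau}\Big)^{\tau},\qquad
Z^*=\max_{1\le|S|\le m}Z(S).
$$
For $|S|\ge2$ and $a\in S$, let
$$
h_a=\xi_a-\max_{b\in S\setminus\{a\}}\xi_b,\qquad
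P_a=\mathbb E[e^{\xi_a};h_a>0],\qquad
\delta_a=Z(S)-Z(S\setminus\{a\}).
$$
Then
$$
\delta_a=\mathbb E\big[e^{\xi_a}(1-e^{-h_a});h_a>0\big]\le P_a,\qquad \sum_{a\in S}P_a\le Z(S).
$$
If every $\delta_a$ is positive, no two variables $\xi_a$ coincide almost surely. Ties then have probability zero, and $\sum_aP_a=Z(S)$.

We first show that actions with large relative marginal values have few near ties.

**Lemma 1.** *Suppose that $\delta_a>0$ for all $a\in S$. Let $t\in(0,1]$, and suppose that $S'=\{a\in S:\delta_a\ge tP_a\}$ is nonempty. Then $Z_{t/2}(S')\le2Z(S)$.*

*Proof.* Fix $a\in S'$ and let $\phi(y)=\mathbb E[e^{\xi_a};h_a>y]$ for $y\in\mathbb R$. Write $\xi$ as an affine function of a standard Gaussian vector $g$. Then $h_a$ is concave in $g$, so $\{(g,y):h_a(g)>y\}$ is convex. Prékopa's theorem shows that $\phi$ is log-concave.

The function $\phi$ is nonincreasing. It is positive near zero because $\delta_a>0$. Hence there is $r\ge0$ such that
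$$
\phi(y)\le P_ae^{-ry}\qquad\text{for all }y\in\mathbb R.
$$
It follows that
$$
\delta_a=\int_0^\infty e^{-y}\phi(y)\,\mathrm dy\le\frac{P_a}{1+r},
$$
and therefore $1+r\le1/t$.

Set $\tau=t/2$, $\alpha=1/\tau-1$ and $M=\max_{b\in S}\xi_b$. Then $\alpha-r\ge1/(2\tau)$. Since $M-\xi_a=(-h_a)_+$,
$$
\mathbb E\big[e^Me^{(\xi_a-M)/\tau}\big]
=\mathbb E\big[e^{\xi_a}e^{-\alpha(-h_a)_+}\big]
=\int_0^\infty\alpha e^{-\alpha y}\phi(-y)\,\mathrm dy
\le\frac{\alpha P_a}{\alpha-r}\le2P_a.
$$
Sum over $a\in S'$ and apply Jensen's inequality under the probability measure with density $e^M/Z(S)$. This gives
$$
Z_\tau(S')=\mathbb E\Big[e^M\Big(\sum_{a\in S'}e^{(\xi_a-M)/\tau}\Big)^\tau\Big]\le2^\tau Z(S).\qquad\square
$$

*Proof of Proposition 2.* Call $(S,\tau)$ *admissible* if
$$
1\le|S|\le m,\qquad \tau\in[1/L,1],\qquad Z_\tau(S)\le eZ^*.
$$
Removing actions from $S$, while leaving it nonempty, preserves admissibility. A maximizer of $Z$ is admissible with $\tau=1/L$, because $Z_\tau(S)\le|S|^\tau Z(S)$.

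By continuity and compactness, we can choose an admissible pair that maximizes
$$
\Psi(S,\tau)=\log Z(S)+2\log\tau+12\min\Big\{\tau\log\frac m{|S|},\ \lambda^2\Big\}.
$$
Write $n=|S|$ and $Z=Z(S)$. Comparison with the admissible pair above gives
$$
\log Z\ge\log Z^*-2\log L-12\lambda^2\ge\log Z^*-13\lambda^2. \tag{2}
$$

We claim that
$$
\tau\log(m/n)\ge\lambda^2-1. \tag{3}
$$
If $n=1$, then $(S,1)$ is admissible. Maximality forces $\tau=1$, and (3) follows from $L\ge\lambda^2$. Suppose now that $n\ge2$ and that (3) fails. We derive a contradiction in two steps.

*Step 1: every action has a large marginal value.* Let $a$ minimize $\delta_a$. Then $\delta_a\le Z/n\le Z/2$, so deleting $a$ decreases $\log Z$ by at most $2\delta_a/Z$.

Because (3) fails, we have $\tau\log(m/(n-1))<\lambda^2$. The deletion therefore increases the last term of $\Psi$ by
$$
12\tau\log\frac n{n-1}\ge\frac{12\tau}n.
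$$
Maximality implies that $\delta_b\ge6\tau Z/n$ for every $b\in S$.

*Step 2: a subset has a larger value of $\Psi$.* Let $t_a=\delta_a/P_a\in(0,1]$ and $t_0=3\tau$. Define
$$
\mu(t)=\frac1Z\sum_{a:\,t_a\ge t}P_a.
$$
At least $n/2$ actions have $P_a\le2Z/n$. By Step 1, each of them has $t_a\ge t_0$, and their marginal values sum to at least $t_0Z$. Thus
$$
t_0\le\frac1Z\sum_{a:\,t_a\ge t_0}t_aP_a
=t_0\,\mu(t_0)+\int_{t_0}^\infty\mu(t)\,\mathrm dt.
$$
If $\mu(t)<t_0^2/(2t^2)$ for every $t\ge t_0$, the right side would be less than $t_0$. Hence some $t\in[t_0,1]$ satisfies $\mu(t)\ge t_0^2/(2t^2)$.

Set $S'=\{a:t_a\ge t\}$ and $\tau'=t/2\in(\tau,1]$. By Lemma 1, the pair $(S',\tau')$ is admissible. Moreover,
$$
Z(S')\,\tau'^2\ge\mu(t)Z\,\frac{t^2}4\ge\frac98Z\tau^2.
$$
The last term of $\Psi$ does not decrease, since $\tau'>\tau$ and $|S'|\le n$. This contradicts maximality and proves (3), which is the required size bound.

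It remains to bound the value. Put $z=\lambda^{-1}\log Z^*$ and $\theta=\tau/\lambda$. Jensen's inequality gives $z\ge V_m^*(k)$. Concentration and (2) give
$$
V_k(S)\ge z-13.5\lambda.
$$
Jensen's inequality and admissibility give
$$
F_{k,\theta}(S)\le\lambda^{-1}\log Z_\tau(S)\le z+\lambda.
$$
Proposition 1, with $\eta=\tau$, now yields
$$
V_{k'}(S)\ge2(z-13.5\lambda)-(z+\lambda)-1.25\lambda\ge V_m^*(k)-30\lambda.\qquad\square
$$

## Appendix C. Proofs of Proposition 3 and Theorem 1

*Proof of Proposition 3.* Set $\lambda^2=1+2H+2\log(6L)$, and let $a_0$ maximize $Y$. If $\lambda^2>L$, the policy concentrated on $a_0$ has regret at most $\sqrt{2L}\le\sqrt2\,\lambda$. We may therefore assume that $\lambda^2\le L$.

For each integer $r\ge0$ with $2^{-r}\ge1/(2L)$, take a partition at resolution $2^{-r}$ and define
$$
m_r=m\,e^{-(\lambda^2-1)2^{r-1}}=m\,e^{-H2^r}(6L)^{-2^r}.
$$
Whenever $m_r\ge1$, choose for each cell $\mathcal E$ a portfolio that maximizes $\inf_{k'\in\mathcal E}V_{k'}(S)$ subject to $1\le|S|\le m_r$. Let $T$ be the union of all these portfolios. Then
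$$
|T|\le m\sum_{r\ge0}(6L)^{-2^r}\le\frac m{3L}.
$$

Fix $k$ in the class and take $(S,\tau)$ from Proposition 2. Choose $r$ with $2^{-r}\le\tau<2^{1-r}$. Then $|S|\le m_r$, and $S$ has value at least $V_m^*(k)-30\lambda$ throughout the cell containing $k$. The portfolio chosen for that cell has the same guarantee. Therefore
$$
V_k(T)\ge V_m^*(k)-30\lambda.
$$

To obtain a sampling policy, add $a_0$ to $T$ and delete every action with $Y(a)<Y(a_0)-m$. Call the result $T'$. Since $(x-m)_+\le x^2/(4m)$ and $\gamma_k\le4$, each deleted action satisfies
$$
\mathbb E\big(\ell(a)-\ell(a_0)\big)_+\le1/m.
$$
Hence $V_k(T')\ge V_k(T)-1$. Also, $|T'|\le2|T|\le2m/(3L)$.

Let $\pi$ be uniform on $T'$. Conditional on $U$, the $m$ draws miss the best action of $T'$ with probability at most $e^{-m/|T'|}\le m^{-3/2}$. The expected range of $\ell$ on $T'$ is at most $m+2\sqrt{2L}$. Sampling therefore loses at most
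$$
m^{-3/2}\big(m+2\sqrt{2L}\big)\le2.
$$
The total regret is at most $30\lambda+3\le33\lambda$. $\square$

*Proof of Theorem 1.* Each variogram in $\mathcal K$ is a nondecreasing sequence of at most $D$ numbers in $[0,4]$. Group kernels according to the sequence $\lfloor\gamma_k/\eta\rfloor$.

This sequence is determined by the first position at which it reaches each of $1,\dots,\lfloor4/\eta\rfloor$. Each such position has at most $D+1$ possibilities, including never. There are thus at most $(D+1)^{4/\eta}$ cells, each of diameter at most $\eta$. Apply Proposition 3 with $H=4\log(D+1)$. $\square$

## Appendix D. Proof of Theorem 2

We begin with an upper bound for a process of the form (1).

**Lemma 2.** *Let a nonempty set $S$ have $N_i$ distinct prefixes of length $p_i$. If $\theta_1\ge\dots\ge\theta_J>\theta_{J+1}=0$, then*
$$
\theta_1\log\mathbb E\exp\Big(\frac{\max_{a\in S}U(a)}{\theta_1}\Big)
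\le\sum_{i=1}^J\Big[\frac{v_i}{2\theta_i}+(\theta_i-\theta_{i+1})\log N_i\Big].
$$

*Proof.* For a prefix $w$ of length $p_i$, let $M_w$ be the maximum of the sum of components $i,\dots,J$ over actions in $S$ that extend $w$. Define
$$
T_i=\sum_w\mathbb Ee^{M_w/\theta_i}.
$$
Then $T_J=N_Je^{v_J/(2\theta_J^2)}$.

For $i<J$, put $\beta=\theta_{i+1}/\theta_i\le1$. Independence and Jensen's inequality give
$$
\mathbb Ee^{M_w/\theta_i}\le e^{v_i/(2\theta_i^2)}\Big(\sum_{w'}\mathbb Ee^{M_{w'}/\theta_{i+1}}\Big)^{\beta},
$$
where $w'$ ranges over the extensions of $w$ of length $p_{i+1}$ that occur in $S$. Summing over $w$ and using concavity yields
$$
T_i\le e^{v_i/(2\theta_i^2)}N_i^{1-\beta}T_{i+1}^{\beta}.
$$
Take logarithms, multiply by $\theta_i$, and sum over $i$. The expectation in the statement is at most $T_1$, which proves the lemma. $\square$

*Proof of Theorem 2.* Take $C_0$, and then $m_0$, sufficiently large. Let $D'=\min\{D,m\}$, so that $D'\ge L^{C_0}$. Set
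$$
B=\lfloor D'^{1/36}\rfloor,\qquad b=\log B,\qquad q=\Big\lfloor\tfrac16\sqrt{L/b}\Big\rfloor,
$$
$$
J=2q+1,\qquad N=\lfloor m^{1/J}\rfloor,\qquad n=\log N.
$$
We have $(\log D')/72\le b\le L/36$, and hence $q\ge1$ and $J\le3q\le\frac12\sqrt{L/b}$. It follows that
$$
n\ge\frac L{2J}\ge2bJ,\qquad 0\le\log\frac m{N^J}\le J\log2. \tag{4}
$$
The instance of Section 5 has at most $2qB+1\le3LB\le D$ distances.

Choose
$$
\theta=\frac1{\sqrt{8L}},\qquad \theta_i=\theta\Big(2-\frac iJ\Big),\qquad v_i=2n\theta_i^2\qquad(i\in[J]).
$$
Then $\sum_iv_i\le8nJ\theta^2\le1$. Define
$$
W=2n\sum_{i=1}^J\theta_i=\sum_{i=1}^J\sqrt{2nv_i}.
$$
By summation by parts, the right side of Lemma 2 equals $W$ when $N_i=N^i$ for all $i$.

*Step 1: the informed planner.* Let $N'=\lfloor N/L\rfloor$. Since $N\ge B^6\ge L^{C_0/12}$, we have
$$
\log N'\ge n-\log(2L)\ge n/2.
$$
The expected maximum of $N'$ independent standard normals is therefore at least $\sqrt{2n}-O(\log L/\sqrt n)$.

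Given $j$, sample uniformly from the actions with $c=j$ and $x\in[N']^J$. There are at most $m/L$ of them. Consider the action obtained by choosing $x_1,x_2,\dots$ in turn, with $x_i$ maximizing the $i$th component of (1). Its expected residual is at least
$$
\sum_i\sqrt{v_i}\,\big(\sqrt{2n}-O(\log L/\sqrt n)\big)=W-O(\theta q\log L).
$$
Conditional on $U$, the sample misses this action with probability at most $1/m$. This costs at most $2\sqrt{2L}/m=O(\theta)$ in expectation. Thus, for an absolute constant $C_2$ and every $j$,
$$
\sup_\pi V_{k_j}[\pi]\ge W-C_2\,\theta q\log L. \tag{5}
$$

*Step 2: the uninformed planner.* Fix any portfolio $S$ of at most $m$ actions, and let $j$ be uniform on $[B]^q$. For $\omega\in\{<,=,>\}^q$, let $S_\omega$ contain the actions of $S$ for which $c_s$ compares with $j_s$ as specified by $\omega_s$, for every $s$.

Suppose that $\omega$ has $r$ entries different from equality. An action belongs to $S_\omega$ with probability at most $B^{-(q-r)}$, so
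$$
\mathbb E_j|S_\omega|\le mB^{-(q-r)}. \tag{6}
$$

For fixed $j$, the actions of $S_\omega$ have at most $B^r$ values of $c$. Their prefixes of length $p_i$ are determined by $c$ and $x_1,\dots,x_i$. Hence $N_i\le B^rN^i$.

Each mismatched block improves one of these bounds by a factor $N$. If $c_s>j_s$, the symbol $x_{2s-1}$ lies beyond position $p_{2s-1}$. If $c_s<j_s$, the symbol $x_{2s}$ lies beyond position $p_{2s}$. Thus $r$ distinct indices $i<J$ satisfy $N_i\le B^rN^{i-1}$. At the last index, $N_J=|S_\omega|$.

Write $M_\omega=\max_{a\in S_\omega}U(a)$. We have $\theta_i-\theta_{i+1}=\theta/J$ for $i<J$, and $\theta_J=\theta$. Lemma 2 therefore gives
$$
\mathbb E_Ue^{M_\omega/\theta_1}
\le\exp\Big(\frac{W+\theta rb-\theta rn/J}{\theta_1}\Big)
\Big(\frac{|S_\omega|}{N^J}\Big)^{\theta/\theta_1}.
$$
This also holds for empty $S_\omega$, with $M_\omega=-\infty$.

Average over $j$, using (6) and $\theta/\theta_1\le1$. By (4),
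$$
rb-\frac{rn}J-(q-r)b\le-qb.
$$
Consequently,
$$
\mathbb E_{j,U}\,e^{M_\omega/\theta_1}\le\exp\Big(\frac{W-\theta qb+\theta J\log2}{\theta_1}\Big).
$$
Sum over the $3^q$ patterns and apply Jensen's inequality. Since $\theta_1\le2\theta$ and $J\le3q$, we obtain
$$
\mathbb E_jV_{k_j}(S)\le W-\theta q(b-5). \tag{7}
$$

*Step 3: comparison.* Inequality (7) also holds for a random portfolio, by averaging. For sufficiently large $C_0$, we have $b\ge2(5+C_2\log L)$. By (5) and (7), the average gap over $j$ is at least $\theta qb/2$. Finally, $q\ge\frac1{12}\sqrt{L/b}$ gives
$$
\frac{\theta qb}2\ge\frac{\sqrt b}{24\sqrt8}\ge c\sqrt{\log D'}.
$$
Some $j$ attains at least this gap. $\square$

## Appendix E. Proof of Theorem 3

*Statement 1.* At distance $r$, the variogram is
$$
\gamma(r)=2\int(1-e^{-ur^2})\,\nu(\mathrm du).
$$
It is nondecreasing and takes values in $[0,2]$. Its derivative with respect to $\log r$ is at most $4/e<2$.

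For $\eta\ge1/(2L)$, place a grid of spacing $\eta/4$ on the range of log-distances, starting at its left endpoint. The grid has at most $1+8L\log\Delta$ points. Group kernels by their values of $\lfloor2\gamma/\eta\rfloor$ on the grid.

Between consecutive grid points, a variogram increases by at most $\eta/2$. Two variograms in the same cell therefore differ by at most $\eta$. The count in Appendix C bounds the number of cells by $(2+8L\log\Delta)^{4/\eta}$. Apply Proposition 3 with $H=4\log(2+8L\log\Delta)$.

*Statement 2.* Use the instance of Appendix D with $D=\lfloor\log\Delta/(4L)\rfloor$. For sufficiently large $C_1$ and $m_1$, we have $D\ge L^{C_0}$ and $\log D\ge\frac12\log\log\Delta$.

Put $\rho=m^4$ and map the word $(a_p)$ to the real number $\sum_pa_p\rho^{-p}$. Words that first differ at position $p$ are mapped to points at distance between $\rho^{-p}/2$ and $2N\rho^{-p}$. The ratio of largest to smallest distance is at most $\rho^D\le\Delta$.

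On these points, replace $k_j$ by
$$
\widetilde k_j(a,a')=\sum_{i=1}^Jv_i\exp\big(-\rho^{2p_i+1}(a-a')^2\big)\in\mathcal K_{\rm iso}.
$$
If the prefixes of length $p_i$ agree, the $i$th exponential is at least $1-4/m^2$. If they differ, it is at most $e^{-m^4/4}\le4/m^2$. Hence the variograms of $k_j$ and $\widetilde k_j$ differ by at most $8/m^2$.

By Gaussian comparison, the value of every portfolio of at most $m$ actions changes by at most $\sqrt{8L}/m$. For large $m$, the gap in Theorem 2 persists with a smaller absolute constant. $\square$
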